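# Limits of factorial screening under strong heredity: exact exponents for lack of fit and best-arm selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward screening gives efficient inference in factorial experiments when every nonzero effect is large enough to be found. We determine what strong heredity is worth without that assumption. Consider a nearly uniform, completely randomized experiment with $N$ units, $Q=q^K$ arms and sub-Gaussian potential outcomes, where $q$ is fixed and $K\to\infty$. Suppose the nonzero effects, of any order, lie in an unknown strongly hereditary model of size $Q^{a+o(1)}$, with $0<a<1$. We find an explicit exponent $\psi(a)$ such that the smallest detectable mean squared bias of a prespecified hereditary working model, of at most half that size, is $Q^{\psi(a)/2+o(1)}/N$. For two-level or qualitative factors, the minimax regret in selecting the best arm is $Q^{\psi(a)/2+o(1)}/\sqrt N$. With two-level factors, heredity gives a polynomial gain exactly when $a<(2+\log_23)/4\approx0.896$, that is, up to about $12^{K/4}$ effects. The upper bounds use exhaustive searches built on a new covering theorem for hereditary models.

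**Keywords:** design-based inference; heredity; interaction; lack of fit; minimax lower bound

## 1 Introduction

### 1.1 Motivation

Shi, Wang and Ding (2023), henceforth SWD, screen the effects of a $2^K$ experiment order by order and then apply restricted least squares (RLS). Their Condition 2 requires every nonzero effect to be polynomially larger than $N^{-1/2}$. Screening is then perfect, and with $s$ nonzero effects an arm mean is estimated with variance of order $s/N$. Their Section 5 observes that high-order effects may well violate this condition. Their result on the best arm, Theorem 5, still assumes perfect screening.

Two questions follow. How much bias can a screened model have before any test notices? How well can the best arm be chosen when small effects are missed? Under sparsity alone, the classical bounds give no polynomial gain once $s$ reaches $\sqrt Q$. Strong heredity should help, because a $d$-way interaction forces $2^d$ terms into the model. However, interactions can share those terms in many ways, so the size of the gain is not obvious.

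### 1.2 Our contribution

We work with nearly uniform designs, sub-Gaussian potential outcomes and strongly hereditary models of size $Q^{a+o(1)}$, $0<a<1$.

First, we prove a covering theorem (Theorem 1). Every hereditary model can be covered economically by blocks from one fixed dictionary, whose log-cardinality is polynomial in $K$.

Second, we find the exact exponent for detecting lack of fit (Theorem 2). The result covers qualitative and quantitative factors with any fixed number of levels. SWD left multi-level factors open.

Third, for two-level or qualitative factors, we show that the same exponent governs selecting the best arm and estimating its mean (Theorem 3). It is strictly larger than the perfect-screening exponent $a$. Hence no procedure retains the perfect-screening rate once the signal condition is dropped.

### 1.3 Literature review

For an $s$-sparse normal mean in dimension $Q$ with noise variance $1/N$, the squared detection radius is $\min(s,\sqrt Q)/N$ up to logarithms (Baraud, 2002). Arias-Castro, Candès and Plan (2011) study sparse alternatives in ANOVA. The squared error for the sum of the coordinates is $\min(s^2,Q)/N$ up to logarithms (Cai and Low, 2004; Collier et al., 2017). Van Doornmalen et al. (2026) obtain sharp sup-norm rates for sparse Boolean polynomials with $s\le K$. These results do not use heredity. Ye and Yang (2018) derive minimax estimation rates under heredity for two-factor interactions. We know of no published exponent for our two problems with interactions of unrestricted order.

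Our lower bounds use the second-moment method for random supports, as in Addario-Berry et al. (2010). Scanning over an approximating family of sets follows Arias-Castro, Candès and Durand (2011). The main difficulty here is to construct that family.

The closest structure theorems are those of Eldan (2018) and Austin (2019). They decompose measures that are assumed to have low complexity, whereas we must find a low-complexity piece of an arbitrary hereditary model. We borrow four tools:

- inf-convolution (Lasry and Lions, 1986);
- transport along the heat flow (Kim and Milman, 2012);
- entropy increments and local stationarity of Markov chains (Kaimanovich and Vershik, 1983; Liu et al., 2024);
- polynomial approximation of Lipschitz functions (see Bizeul and Klartag, 2025).

### 1.4 Notations

Limits are taken as $K\to\infty$. Constants $C$ may change between lines and never depend on $K$ or $N$. We write $\|\cdot\|$ for the Euclidean norm and $v_A$ for the restriction of a vector $v$ to a set $A$. Shannon entropy, differential entropy, mutual information and relative entropy are $H$, $h$, $I$ and $\mathrm{KL}$.

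## 2 Factorial experiments with graded contrasts

First, we describe the design. There are $K$ factors with $q\ge2$ levels each, giving $Q=q^K$ arms $z$. Unit $i$ has fixed potential outcomes $Y_i(z)$, with population means $\overline Y(z)$. Complete randomization assigns $N(z)$ units to arm $z$, and $\widehat Y(z)$ is their mean outcome.

Second, we define the effects. Let $g_0=1,g_1,\dots,g_{q-1}$ be functions of one factor, orthonormal under the uniform law on its levels. Put $\mathcal X=\{0,\dots,q-1\}$. For $x\in\mathcal X^K$, let

$$g_x(z)=\prod_kg_{x_k}(z_k),\qquad \tau_x=Q^{-1}\sum_zg_x(z)\overline Y(z).$$

Then $\overline Y=\sum_x\tau_xg_x$. Define $\widehat\tau$ from $\widehat Y$ in the same way.

Third, we define heredity. Each element of $\mathcal X$ has a *grade* in $\{0,\dots,\ell\}$, written $\mathrm{gr}(\cdot)$. Every grade occurs, and only the constant has grade $0$. A nonempty model $\mathbb M\subset\mathcal X^K$ is *hereditary* if $x\in\mathbb M$ and $\mathrm{gr}(y_k)\le\mathrm{gr}(x_k)$ for all $k$ imply $y\in\mathbb M$. Let $r_j$ count the contrasts of grade $j$, and set

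$$d_j=r_0+\dots+r_j,\qquad d_{-1}=0,\qquad c_j=d_j+d_{j-1}.$$

Exactly $r_jc_j=d_j^2-d_{j-1}^2$ ordered pairs of contrasts have larger grade $j$.

**Example 1.** Two-level factors have $r=(1,1)$ and $c=(1,3)$, and our definition is the strong heredity of SWD. *Qualitative* factors give every nonconstant contrast grade $1$, so $r=(1,q-1)$ and $c=(1,q+1)$. *Quantitative* factors use orthogonal polynomials graded by degree, so $r_j=1$ and $c_j=2j+1$.

A subset of $\mathcal X^K$ is *graded* if membership depends only on the vector of grades. A *class* $\mathbb T$ consists of all $x$ with given numbers of coordinates of each grade. The product $c_{\mathbb T}=\prod_kc_{\mathrm{gr}(x_k)}$ is constant on it. For two-level factors, a class is the set of interactions of one order $d$, and $c_{\mathbb T}=3^d$.

**Condition 1 (Nearly uniform design).** $N(z)\ge2$ for all $z$, and $\max_zN(z)/\min_zN(z)$ is bounded.

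**Condition 2 (Tails).** $N^{-1}\sum_i\exp[\{Y_i(z)-\overline Y(z)\}^2/8]\le2$ for all $z$.

**Condition 3 (Sparsity and strong heredity).** The support of $\tau$ lies in a hereditary model of size at most $s$, where $s=Q^{a+o(1)}$ for a fixed $0<a<1$.

Let $\mathcal P(s)$ be the set of populations satisfying Conditions 2 and 3. After rescaling, our Condition 2 follows from Condition 3(ii)–(iii) of SWD.

## 3 Covering hereditary models

### 3.1 The exponent

For a probability vector $p$ on the grades, put

$$\mathsf H(p)=\sum_jp_j\log_q(r_j/p_j),\qquad \mathsf C(p)=\sum_jp_j\log_qc_j.$$

Define

$$\psi(a)=\max_p\min\{\mathsf H(p),\,2a-\mathsf C(p)\},\qquad a^\star=\frac12+\frac1{2q}\sum_jr_j\log_qc_j.$$

**Proposition 1.** *Let $p^\lambda_j\propto r_jc_j^{-\lambda}$. Then $1/2<a^\star<1$, and the following hold.*

1. *If $a\ge a^\star$, then $\psi(a)=\mathsf H(p^0)=1$.*
2. *If $0<a<a^\star$, then $\psi(a)=\mathsf H(p^\lambda)<1$, where $\lambda>0$ solves $\mathsf H(p^\lambda)+\mathsf C(p^\lambda)=2a$.*
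3. *For $0<a<1$, we have $a<\psi(a)<2a$.*

For two-level factors,

$$Q^{\psi(a)+o(1)}=\max_d\min\left\{\binom Kd,\ \frac{s^2}{3^d}\right\},\qquad Q^{a^\star}=12^{K/4}.$$

The table compares the two-level exponent with its two benchmarks.

| Known model: $a$ | Strong heredity: $\psi(a)$ | Sparsity alone: $\min(2a,1)$ |
|---|---|---|
| 0.250 | 0.382 | 0.5 |
| 0.500 | 0.700 | 1 |
| 0.750 | 0.938 | 1 |
| $a^\star\approx0.896$ | 1 | 1 |

### 3.2 The covering theorem

Summing noise over a block $B$ costs about $|B|^{1/2}$. We therefore want covers with small total square-root size, drawn from a dictionary small enough for a union bound.

**Theorem 1 (Covering).** *Fix the grades and $\varepsilon>0$. For all large $K$ there is a family $\mathcal D$ of graded sets, with $\log|\mathcal D|\le K^C$, that has the following property. For every hereditary model $\mathbb M$ and every class $\mathbb T$, the set $\mathbb M\cap\mathbb T$ is covered by blocks $B_i\in\mathcal D$ with*

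$$\sum_i|B_i|^{1/2}\le e^{\varepsilon K}\,|\mathbb M|\,c_{\mathbb T}^{-1/2}.$$

For two-level factors, the cost at order $d$ is essentially $|\mathbb M|3^{-d/2}$. The constant $3$ appears because a $d$-set is the union of an ordered pair of its subsets in $3^d$ ways. Our lower bounds use many randomly placed blocks, each consisting of all $d$-way interactions among about $4d/3$ factors.

**Corollary 1 (Scan family).** *Let $s=Q^{a+o(1)}$ with $0<a<1$, and fix $\varepsilon>0$. Put $R=Q^{\psi(a)/2+\varepsilon}$ and $J=\lfloor\log_2R\rfloor$. For large $K$ there are families $\mathcal A_0,\dots,\mathcal A_J$ of graded sets such that:*

1. *$\log|\mathcal A_j|\le2^jK^C$, and $|A|\le R^22^{-j}$ for every $A\in\mathcal A_j$.*
2. *Every hereditary model of size at most $2s$ lies in a disjoint union $A_0\cup\dots\cup A_J$ with $A_j\in\mathcal A_j$.*

Write $\mathcal A=\bigcup_j\mathcal A_j$.

## 4 Detecting imperfect screening

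Let $\mathbb M_0$ be a hereditary working model fixed before the experiment, for example by screening in a pilot study. The squared bias of its RLS estimator, averaged over the arms, is

$$\mathsf B=\sum_{x\notin\mathbb M_0}\tau_x^2.$$

We test $\mathsf B=0$. When $\mathbb M_0$ contains only the intercept, this is the hypothesis that all arm means are equal.

### 4.1 Proposed procedure

**Algorithm 1: Lack-of-fit scan**

1. Split each arm at random into groups of sizes $\lfloor N(z)/2\rfloor$ and $\lceil N(z)/2\rceil$.
2. Compute $\widehat\tau^{(1)}$ and $\widehat\tau^{(2)}$ from the two halves.
3. For each $A\in\mathcal A$, compute $T(A)=\sum_{x\in A\setminus\mathbb M_0}\widehat\tau^{(1)}_x\widehat\tau^{(2)}_x$.
4. Reject if $\max_AT(A)>Q^\varepsilon R/N$.

### 4.2 Theoretical properties

Consider testing $\mathsf B=0$ against $\mathsf B\ge\rho$ within $\mathcal P(s)$. Let $\mathcal E(\rho)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities.

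**Theorem 2 (Exact detection exponent).** *Assume Conditions 1–3 and $|\mathbb M_0|\le s/2$. For every $\varepsilon>0$,*

$$\mathcal E\big(Q^{\psi(a)/2+\varepsilon}/N\big)\to0,\qquad \mathcal E\big(Q^{\psi(a)/2-\varepsilon}/N\big)\to1.$$

*Algorithm 1, run with $\varepsilon/3$, attains the first limit.*

## 5 An extension to selecting the best arm

Let $\overline Y_{(1)}=\max_z\overline Y(z)$, a target in Section 6 of SWD.

**Algorithm 2: Best-arm selection**

1. Find $\widetilde\tau$, supported in a hereditary model of size at most $s$, such that
$$\Big|\sum_{x\in A}(\widetilde\tau_x-\widehat\tau_x)g_x(z)\Big|\le Q^\varepsilon R/\sqrt N\quad\text{for all }A\in\mathcal A\text{ and all }z.$$
If none exists, take $\widetilde\tau=0$.
2. Return a maximizer $\widehat z$ of $\sum_x\widetilde\tau_xg_x$, and the maximum $\widehat Y_{(1)}$.

**Theorem 3 (Exact selection exponent).** *Assume Conditions 1–3, with two-level or qualitative factors. Fix $\varepsilon>0$ and put $\rho_\pm=Q^{\psi(a)/2\pm\varepsilon}/\sqrt N$.*

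1. *Algorithm 2, run with $\varepsilon/3$, satisfies $\overline Y_{(1)}-\overline Y(\widehat z)\le\rho_+$ and $|\widehat Y_{(1)}-\overline Y_{(1)}|\le\rho_+$ with probability tending to one, uniformly over $\mathcal P(s)$.*
2. *Every selection rule and every estimator satisfy*
$$\sup_{\mathcal P(s)}\mathbb P\{\overline Y_{(1)}-\overline Y(\widehat z)\ge\rho_-\}\to1,\qquad \liminf\ \sup_{\mathcal P(s)}\mathbb P\{|\widehat Y_{(1)}-\overline Y_{(1)}|\ge\rho_-\}\ge\tfrac12.$$

Thus dropping the signal condition multiplies the perfect-screening squared error by $Q^{\psi(a)-a+o(1)}$. With bounded replication, a polynomially vanishing regret is attainable if and only if $a<a^\star$.

**Remark 1.** The populations in both lower bounds have constant treatment effects and normal errors. Adding arbitrarily small parent effects makes their supports exactly hereditary without changing the bounds. They violate the signal condition of SWD, and we have not arranged for them to satisfy the regularity Condition 3 of that paper.

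## 6 Discussion

Our results identify exponents and leave factors $Q^{o(1)}$ undetermined. Both algorithms are exhaustive searches, and we do not know whether time polynomial in $Q$ suffices. The lower bounds concern nearly uniform designs, so sequential designs remain open. So does the stronger form of heredity in which a parent must be at least as large as its children.

## A General results on hereditary models

Logarithms in this appendix are natural. The random vectors are auxiliary and unrelated to the experiment. The symbols $G,G',G_1,\dots$ denote fresh standard normal vectors.

Given $x\in\mathcal X^K$, draw $(V_k,V'_k)$ uniformly from the pairs in $\mathcal X^2$ whose larger grade is $\mathrm{gr}(x_k)$, independently over $k$. We call $V$ the *random ancestor* of $x$ and regard it as a point of $\mathbb R^K$. The vectors $V$ and $V'$ have the same law, and both lie in every hereditary model containing $x$.

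**Lemma 1 (A Lipschitz piece).** *For every $\varepsilon>0$ there is an integer $L$, independent of $K$, with the following property. Let $\mathbb M$ be hereditary and $\varnothing\ne F\subset\mathbb M$. There are a random $X\in F$ with random ancestor $V$, an $L$-Lipschitz map $\Gamma:\mathbb R^{LK}\to\mathbb R^K$, and a coupling of $V$ with $G$, such that*

$$H(X)-H(V)\ge\log\frac{|F|}{|\mathbb M|}-\varepsilon K,\qquad \mathbb E\|V-\Gamma(G)\|^2\le\varepsilon K.$$

The proof smooths the law of $V$ and runs a stationary Markov chain with Lipschitz updates. Conditioning on the starting point of the chain gives the required piece.

### A.1 Preliminaries

Fix $t_0\in(0,1)$. In A.1 and A.2, $C$ depends only on $q$ and $t_0$. For $t\in[t_0/2,4t_0]$, let $\Lambda_{x,t}$ be the law of $V+\sqrt tG$ given $X=x$. Let $h_t(\mu)=h(V+\sqrt tG)$ when $X\sim\mu$. De Bruijn's identity gives $0\le\partial_th_t(\mu)\le K/(2t)$.

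A law supported in a ball, convolved with $\mathcal N(0,t)$, satisfies a log-Sobolev inequality with a constant bounded in terms of the radius and $t$, locally uniformly in $t>0$ (Chen et al., 2021). By tensorization, every $\Lambda_{x,t}$ satisfies one with constant $C$. For any law $\omega$, and $t<t+\delta$ in the above range, it follows that

$$W_2^2(\omega,\Lambda_{x,t})\le C\,\mathrm{KL}(\omega\|\Lambda_{x,t}),\tag{A1}$$

$$\mathrm{KL}\big(\omega*\mathcal N(0,\delta I)\,\|\,\Lambda_{x,t+\delta}\big)\le e^{-\delta/C}\,\mathrm{KL}(\omega\|\Lambda_{x,t}).\tag{A2}$$

Here $W_2$ is the quadratic Wasserstein distance, and (A1) is the theorem of Otto and Villani (2000). For (A2), the derivative of the left side in $\delta$ is minus half the relative Fisher information, to which the log-Sobolev inequality applies.

**Lemma 2.** *Suppose $X\sim\mu$ and $\mathbb E\,\mathrm{KL}(\mathrm{law}(Z\mid X)\|\Lambda_{X,t})\le\kappa K$. Then $Z$ can be coupled with $Z^\circ=V+\sqrt tG$ so that $\mathbb E\|Z-Z^\circ\|^2\le C\kappa K$. Moreover,*

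$$|h(Z)-h_t(\mu)|\le C(\sqrt\kappa+\kappa)K.$$

*Proof.* Apply (A1) given $X$ to obtain the coupling. The log-density $f$ of $Z^\circ$ has gradient $\{\mathbb E(V\mid Z^\circ=z)-z\}/t$, whose norm is at most $C(\sqrt K+\|z\|)$. Cauchy–Schwarz gives $|\mathbb Ef(Z)-\mathbb Ef(Z^\circ)|\le C(\sqrt\kappa+\kappa)K$. Finally, $-\mathbb Ef(Z)-h(Z)$ is the relative entropy of $Z$ with respect to $Z^\circ$, so it lies in $[0,\kappa K]$. ∎

### A.2 Proof of Lemma 1

Let $0<\delta\le t_0/2$ and $\eta=\delta^4$.

**Step 1: an extremal law and noise level.** Choose a law $\mu$ on $F$ and $t\in[t_0/2,4t_0]$ to maximize the continuous function

$$H(\mu)-h_t(\mu)-K(t-2t_0)^2/t_0^2.$$

Comparison with $(\mu,2t_0)$ shows that $t\in[t_0,3t_0]$. Put $S=H(\mu)-h_t(\mu)$. Since $h_t(\cdot)-h(\sqrt tG)\le H(V)\le\log|\mathbb M|$, comparison with the uniform law on $F$ gives

$$S+h(\sqrt tG)\ge\log(|F|/|\mathbb M|).\tag{A3}$$

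Call the joint law of $(X,V,V+\sqrt tG)$ with $X\sim\mu$ the *reference law*. Let $f$ be the log-density of its last component.

By first-order optimality, $-\log\mu(x)+\int f\,d\Lambda_{x,t}$ is constant on the support of $\mu$. Averaging under $\mu$ shows that the constant is $S$. Averaging under any $\mu'\ll\mu$ and using Gibbs' inequality gives

$$H(\mu')-h_t(\mu')\ge S-\mathrm{KL}(\mu'\|\mu).\tag{A4}$$

Compare the maximizer with $(\mu',t+\delta)$ and $(\mu',t-\delta)$, add the two inequalities, and use (A4). This yields

$$2h_t(\mu')-h_{t-\delta}(\mu')-h_{t+\delta}(\mu')\le2\,\mathrm{KL}(\mu'\|\mu)+C\delta^2K.\tag{A5}$$

**Step 2: a nearby density with Lipschitz score.** The function $f$ is smooth and $\nabla^2f\succeq-I/t$. Define

$$f_\eta(z)=\min_w\{f(w)+\|z-w\|^2/(2\eta)\}.$$

The minimizer $w=w(z)$ is unique and smooth in $z$, and

$$\zeta(z):=\nabla f_\eta(z)=(z-w)/\eta=\nabla f(w).$$

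Thus $\nabla^2f_\eta=\nabla^2f(w)\{I+\eta\nabla^2f(w)\}^{-1}$ has operator norm at most $1/\eta$.

The lower bound on $\nabla^2f$ gives $0\le f-f_\eta\le\eta\|\nabla f\|^2$. Since $\int\|\nabla f\|^2e^f\le K/t$, Jensen's inequality gives $\int e^{f_\eta}\ge e^{-\eta K/t}$. The probability density $\pi\propto e^{f_\eta}$ therefore satisfies $\pi\le e^{C\eta K}e^f$.

Draw $Z\sim\pi$. Given $Z$, draw $(X,V)$ from its conditional reference law. Let $\mu'$ be the resulting law of $X$. The new joint law has density at most $e^{C\eta K}$ relative to the reference law. By the chain rule, both $\mathrm{KL}(\mu'\|\mu)$ and the conditional relative entropy of $(V,Z)$ given $X$ are at most $C\eta K$.

Define $\alpha\in(0,1)$ by $(1-\alpha)^2t=t-\delta$, and put

$$Z^-=Z+\alpha(V-Z),\qquad Z^+=Z+\sqrt\delta G'.$$

Under the reference law, these transformations produce the conditional laws $\Lambda_{x,t-\delta}$ and $\Lambda_{x,t+\delta}$. By data processing, Lemma 2 applies to $Z^-$, $Z$ and $Z^+$ with $\kappa=C\eta$. Hence $\mathbb E\|Z\|^2\le CK$, and (A4)–(A5) give

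$$H(X)-h(Z)\ge S-C\delta^2K,\qquad 2h(Z)-h(Z^-)-h(Z^+)\le C\delta^2K.\tag{A6}$$

We next bound the Fisher information $\mathcal J=\mathbb E\|\zeta(Z)\|^2$. The convexity of $f+\|\cdot\|^2/(2t)$ and the identity $z-w=\eta\zeta$ imply

$$\langle\nabla f(z),\zeta\rangle\ge(1-\eta/t)\|\zeta\|^2.$$

Since $f_\eta(z)=f(w)+\eta\|\zeta\|^2/2$ and $\eta\le t/2$, they also imply, for every $v$,

$$f(z+v)\ge f(w)+\langle\zeta,v+\eta\zeta\rangle-\frac{\|v+\eta\zeta\|^2}{2t}\ge f_\eta(z)+\langle\zeta,v\rangle-\frac{\|v\|^2}t.$$

Take $z=Z$ and $v=\alpha(V-Z)$, so that $\mathbb E(v\mid Z)=\alpha t\nabla f(Z)$. We have $\mathbb Ef(Z^-)\le-h(Z^-)$ and $\mathbb Ef_\eta(Z)\ge-h(Z)-C\eta K$. Taking expectations gives

$$\alpha(t-\eta)\mathcal J\le h(Z)-h(Z^-)+C(\eta+\alpha^2)K.$$

Now $\delta/(2t)\le\alpha\le\delta/t$ and $\eta\le\delta/4$, so $\delta/2=\alpha t-\alpha^2t/2\le\alpha(t-\eta)$. Together with (A6), this gives

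$$\delta\mathcal J/2\le h(Z^+)-h(Z)+C\delta^2K.\tag{A7}$$

**Step 3: a stationary chain with Lipschitz updates.** Let $m=\lceil2\delta/\eta\rceil$, $\theta=\delta/m\le\eta/2$ and $\pi_r=\pi*\mathcal N(0,rI)$. For $0<r\le\theta$,

$$\nabla^2\log\pi_r(y)=r^{-2}\,\mathrm{Cov}(Z\mid Z+\sqrt rG=y)-I/r.$$

The negative log-density of this conditional law has Hessian between $(1/r-1/\eta)I$ and $(1/r+1/\eta)I$. By the Cramér–Rao and Brascamp–Lieb inequalities, its covariance lies between the inverses of these two matrices. Therefore $\nabla\log\pi_r$ is $(2/\eta)$-Lipschitz.

By the heat equation, the flow of $\dot y=-\frac12\nabla\log\pi_r(y)$ transports $\pi$ to $\pi_\theta$. Its inverse $\Psi$ transports $\pi_\theta$ to $\pi$, and it is $2$-Lipschitz by Grönwall's inequality.

Consider the stationary chain

$$Z_0\sim\pi,\qquad Z_{i+1}=\Psi(Z_i+\sqrt\theta G_{i+1}).$$

The numbers $I_i=I(Z_0;Z_i)$ are nonincreasing, and $I_1\le(K/2)\log(1+C/\theta)$. Hence there is an $i\ge1$, bounded in terms of $q,t_0,\delta$ alone, with $I_i-I_{i+1}\le\delta^2K/m$.

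Put $U=Z_0$, and take $Z=Z_i$ in Step 2. Draw $(X,V)$ conditionally independently of $U$ given $Z$. Since $\Psi$ is a bijection, de Bruijn's identity gives

$$h(Z+\sqrt\theta G\mid U)-h(Z\mid U)=h(\pi_\theta)-h(\pi)+I_i-I_{i+1}\le\theta\mathcal J/2+\delta^2K/m.$$

Entropy is concave along the heat flow, so $h(Z^+\mid U)-h(Z\mid U)\le\delta\mathcal J/2+\delta^2K$. Subtracting $h(Z^+)-h(Z)$ and using (A7), we obtain

$$I(U;Z\mid Z^+)=I(U;Z)-I(U;Z^+)\le C\delta^2K.\tag{A8}$$

**Step 4: conditioning on $U$ nearly preserves the law of $Z$ given $X$.** Define

$$\Delta=\mathbb E\,\mathrm{KL}(\mathrm{law}(Z\mid X,U)\|\Lambda_{X,t}),\qquad \Delta^+=\mathbb E\,\mathrm{KL}(\mathrm{law}(Z^+\mid X,U)\|\Lambda_{X,t+\delta}).$$

Then $\Delta\le I(U;Z\mid X)+C\eta K<\infty$ and $\Delta^+\ge I(U;Z^+\mid X)$. Also,

$$I(U;Z\mid X)-I(U;Z^+\mid X)=I(U;Z\mid Z^+,X)\le I(U;Z,X\mid Z^+)=I(U;Z\mid Z^+).$$

By (A8), $\Delta-\Delta^+\le C\delta^2K$. By (A2), $\Delta^+\le e^{-\delta/C}\Delta$. Hence $\Delta\le C\delta K$.

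**Step 5: choosing one piece.** Let $\mu_u$ be the law of $X$ given $U=u$. Let $\kappa(u)K$ be the conditional version of $\Delta$, so that $\mathbb E\kappa(U)\le C\delta$. Data processing gives $I(X;U)\le I(Z;U)$. Together with (A6), this implies

$$H(X\mid U)-h(Z\mid U)\ge S-C\delta^2K.$$

Applying Lemma 2 given $U$, we find

$$\mathbb E\{S-H(\mu_U)+h_t(\mu_U)\}\le C\sqrt\delta K.$$

The integrand is nonnegative by the choice of $\mu$. Markov's inequality therefore provides a point $u$ with

$$\kappa(u)\le C\delta,\qquad H(\mu_u)-h_t(\mu_u)\ge S-C\sqrt\delta K.$$

Given $U=u$, the vector $Z$ equals $\Gamma(G_1,\dots,G_i)$ for a map $\Gamma$ whose Lipschitz constant is bounded in terms of $q,t_0,\delta$.

Now draw afresh $X\sim\mu_u$ and its random ancestor $V$, and put $Z^\circ=V+\sqrt tG$. Lemma 2 gives a coupling with $\mathbb E\|V-\Gamma\|^2\le(C\delta+6t_0)K$. By (A3),

$$H(X)-H(V)\ge\log(|F|/|\mathbb M|)-C\sqrt\delta K-H(V\mid Z^\circ).$$

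Coordinatewise rounding and Fano's inequality show that $H(V\mid Z^\circ)/K\to0$ as $t_0\to0$, uniformly in $K$ and the law of $V$. Choose $t_0$ small, then $\delta$ small, and finally $L$ large. ∎

### A.3 Proof of Theorem 1

Apply Lemma 1 with a small $\epsilon\in(0,1)$, to be chosen in terms of $\varepsilon$.

**The dictionary.** Let $\Gamma$ be a map supplied by the lemma. Truncating its Hermite expansion at degree $D=\lceil L^2/\epsilon\rceil$ incurs squared $L^2$ error at most

$$\mathbb E\|\nabla\Gamma\|_{\mathrm F}^2/(D+1)\le L^2K/(D+1)\le\epsilon K.$$

The truncation lies in the ball of radius $2q\sqrt K$ in a space of dimension at most $K(LK+1)^D$. Fix a $\sqrt{\epsilon K}$-net of this ball with log-cardinality at most $K^C$.

For each net point $\widehat\Gamma$, let $\widehat V$ be the coordinatewise rounding of $\widehat\Gamma(G)$ to $\mathcal X^K$. Let $\mathsf k$ be the Markov kernel that independently replaces each coordinate by a uniform element of $\mathcal X$ with probability $\epsilon$. Let $\nu$ be the law obtained by applying $\mathsf k$ to $\widehat V$, and define

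$$\varphi(x)=\mathbb E\{-\log\nu(V)\mid X=x\}\in[0,K\log(q/\epsilon)].$$

The family $\mathcal D$ consists of the graded sets

$$B_j=\{x\in\mathbb T:\varphi(x)\le j\},\qquad 1\le j\le\lceil K\log(q/\epsilon)\rceil,$$

over all net points and all classes. Thus $\log|\mathcal D|\le K^C$.

**Size of a block.** Take $X$ uniform on a nonempty $B_j$. The pair $(V,V')$ determines the grades of $X$. Given those grades, the pair is uniform on a set $c_{\mathbb T}$ times as large as the set on which $X$ is uniform. Therefore

$$\log|B_j|+\log c_{\mathbb T}=H(V,V')\le2H(V)\le2\,\mathbb E\varphi(X)\le2j.\tag{A9}$$

**One good block.** Let $\varnothing\ne F\subset\mathbb M\cap\mathbb T$, and take $X,V$ from Lemma 1. Some net point has $\mathbb E\|V-\widehat\Gamma(G)\|^2\le9\epsilon K$. Hence $V$ and $\widehat V$ differ in at most $36\epsilon K$ coordinates on average. The kernel $\mathsf k$ is symmetric, and

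$$\mathbb E\{-\log\mathsf k(\widehat V,V)\}\le\epsilon'K,\qquad \epsilon'=36\epsilon\log(q/\epsilon)-\log(1-\epsilon).$$

Gibbs' inequality gives $H(\widehat V\mid V)\le\epsilon'K$. Also, $\nu(v)\ge\mathbb P(\widehat V=\hat v)\,\mathsf k(\hat v,v)$ for all $v,\hat v$. Consequently,

$$\mathbb E\varphi(X)\le H(\widehat V)+\epsilon'K\le H(V)+2\epsilon'K.$$

Gibbs' variational inequality now yields

$$\sum_je^{1-j}|F\cap B_j|\ge\sum_{x\in F}e^{-\varphi(x)}\ge e^{H(X)-\mathbb E\varphi(X)}\ge e^{-(\epsilon+2\epsilon')K}\frac{|F|}{|\mathbb M|}.$$

Take the largest term on the left and use (A9). We obtain a block $B\in\mathcal D$ that meets $F$ and satisfies

$$|B|^{1/2}\le CKe^{(\epsilon+2\epsilon')K}\,|\mathbb M|\,c_{\mathbb T}^{-1/2}\,\frac{|F\cap B|}{|F|}.$$

**The cover.** Start with $F=\mathbb M\cap\mathbb T$. Choose such a block, remove it from $F$, and repeat until $F$ is empty. The ratios $|F\cap B|/|F|$ sum to at most the harmonic sum up to $Q$, and hence to at most $1+\log Q$. Choosing $\epsilon+2\epsilon'<\varepsilon$ proves the theorem for large $K$. ∎

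## B Technical proofs

### B.1 Proof of Proposition 1

Since $\sum_jr_jc_j=q^2$, strict Jensen's inequality gives $0<\mathsf C(p^0)<1$. As $2a^\star=1+\mathsf C(p^0)$, we have $1/2<a^\star<1$. Part 1 follows because $\mathsf H\le1$, with equality only at $p^0$.

The sum $\mathsf H(p^\lambda)+\mathsf C(p^\lambda)$ is continuous in $\lambda$, equals $2a^\star$ at zero and tends to zero at infinity. So the $\lambda$ in part 2 exists. If $\mathsf C(p)\ge\mathsf C(p^\lambda)$, then $2a-\mathsf C(p)\le\mathsf H(p^\lambda)$. Otherwise $\mathsf H(p)\le\mathsf H(p^\lambda)$, because $p^\lambda$ maximizes $\mathsf H-\lambda\mathsf C$. This proves part 2.

In both cases $\psi(a)\le2a-\mathsf C(p^\lambda)<2a$. For $a<a^\star$, mix $p^0$, with weight $a/a^\star$, and the point mass at grade $0$. Concavity of $\mathsf H$ gives $\psi(a)\ge a/a^\star>a$. For $a^\star\le a<1$, we have $\psi(a)=1>a$. ∎

### B.2 Proof of Corollary 1

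Add the empty set and all classes to $\mathcal D$. A class with grade frequencies $p$ has $|\mathbb T|\le Q^{\mathsf H(p)}$ and $c_{\mathbb T}=Q^{\mathsf C(p)}$. Cover $\mathbb M\cap\mathbb T$ either by $\mathbb T$ itself or by Theorem 1, whichever is cheaper. There are at most $(K+1)^\ell$ classes. With a small enough parameter in Theorem 1, we obtain nonempty blocks covering $\mathbb M$ with $\sum_i|B_i|^{1/2}\le R$.

Order the blocks by decreasing size. There are at most $R$ of them, and $|B_i|\le R^2/i^2$. Pad the list with empty sets, and put

$$A_j=\bigcup_{2^j\le i<2^{j+1}}B_i\ \setminus\ \bigcup_{i<2^j}B_i.$$

Then $|A_j|\le R^22^{-j}$. Let $\mathcal A_j$ contain all sets of this form that obey this size bound. It has at most $|\mathcal D|^{2^{j+1}}$ members. ∎

### B.3 Upper bounds in Theorems 2 and 3

**Lemma 3.** *Consider complete randomization with $N(z)\ge N/(CQ)$ for all $z$. Suppose $N^{-1}\sum_i\exp[\{Y_i(z)-y_z\}^2/8]\le6$ for some numbers $y_z$. Then, for all $v$,*

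$$\mathbb E\exp\langle v,\widehat\tau-\tau\rangle\le\exp(C\|v\|^2/N).$$

*Proof.* Let $w=Q^{-1}\sum_xv_xg_x$, so that $\sum_zw(z)^2=\|v\|^2/Q$. List the $N$ treatment slots as $z_1,\dots,z_N$. For a uniform permutation $\sigma$,

$$\langle v,\widehat\tau-\tau\rangle=\sum_ja_j(\sigma(j)),\qquad a_j(i)=\frac{w(z_j)}{N(z_j)}\{Y_i(z_j)-\overline Y(z_j)\}.$$

The inequality of Carlen, Lieb and Loss (2006) states that, for nonnegative $f_j$,

$$\mathbb E\prod_jf_j(\sigma(j))\le\prod_j\Big\{N^{-1}\sum_if_j(i)^2\Big\}^{1/2}.$$

Take $f_j=e^{a_j}$. For uniform $i$, the variable $Y_i(z)-\overline Y(z)$ is centered and sub-Gaussian with an absolute constant. The right side is thus at most $\exp\{C\sum_zw(z)^2/N(z)\}\le\exp(C\|v\|^2/N)$. ∎

**Theorem 2.** The two halves form a uniform random partition of the units, and each has size at least $N/3$. Let $\tau^{(1)},\tau^{(2)}$ be the effects of these subpopulations. Parseval's identity gives $\mathbb E\|\tau^{(l)}-\tau\|^2\le C/N$ for $l=1,2$. So both squared distances are at most $K/N$ with probability tending to one.

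Condition on such a partition. The halves are independent completely randomized experiments, and Lemma 3 applies to each $\xi^{(l)}=\widehat\tau^{(l)}-\tau^{(l)}$. Write its bound as $\exp(\varsigma^2\|v\|^2/2)$, with $\varsigma^2=C/N$. For any set $A$ and $|\lambda|\varsigma^2<1$, two applications give

$$\mathbb Ee^{\lambda\langle\xi_A^{(1)},\xi_A^{(2)}\rangle}\le\mathbb Ee^{\lambda\varsigma\langle\xi_A^{(1)},G_A\rangle}\le(1-\lambda^2\varsigma^4)^{-|A|/2}.$$

Hence $|\langle\xi_A^{(1)},\xi_A^{(2)}\rangle|\le C(\sqrt{|A|t}+t)/N$ with probability at least $1-2e^{-t}$. With the same probability, $|\langle\tau_A^{(1)},\xi^{(2)}_A\rangle|\le C\|\tau_A^{(1)}\|\sqrt{t/N}$, and likewise with the halves exchanged.

Apply these bounds to $A\setminus\mathbb M_0$ for each $A\in\mathcal A_j$, with $t=\log|\mathcal A_j|+K$. Corollary 1 gives $\sqrt{|A|t}+t\le K^CR$. Put $m_A=\|\tau_{A\setminus\mathbb M_0}\|$. With probability tending to one, uniformly over $\mathcal P(s)$,

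$$|T(A)-m_A^2|\le K^C\big(R/N+m_A\sqrt{R/N}\big)\quad\text{for all }A\in\mathcal A.$$

On this event, if $\mathsf B=0$, Algorithm 1 accepts for large $K$. If $\mathsf B\ge Q^{2\varepsilon}R/N$, Corollary 1 supplies an $A$ with $m_A^2\ge\mathsf B/(J+1)$, and the algorithm rejects. Replace $\varepsilon$ by $\varepsilon/3$. ∎

**Theorem 3.** Orthogonality gives $\sum_{j=1}^{q-1}g_j^2=q-1$ at every level. For two-level or qualitative factors, it follows that

$$\sum_{x\in A}g_x(z)^2=|A|\quad\text{for every graded }A\text{ and every }z.\tag{B1}$$

By Lemma 3, Corollary 1 and a union bound over $A$ and $z$, the true $\tau$ satisfies the constraints of Algorithm 2 with probability tending to one.

On that event, $\widetilde\tau-\tau$ is supported in a hereditary model of size at most $2s$. Summing over the disjoint sets that cover this model gives

$$\max_z\Big|\sum_x(\widetilde\tau_x-\tau_x)g_x(z)\Big|\le2(J+1)Q^\varepsilon R/\sqrt N.$$

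This bounds the error of $\widehat Y_{(1)}$, and twice this bounds the regret. Replace $\varepsilon$ by $\varepsilon/3$. ∎

### B.4 Lower bounds in Theorems 2 and 3

It suffices to obtain the exponent $\psi(a)/2-\varepsilon+o(1)$ for every small $\varepsilon>0$.

**Blocks.** Take $p=p^\lambda$ from Proposition 1, with $\lambda=0$ if $a\ge a^\star$. Then $\mathsf H(p)=\psi(a)\le2a-\mathsf C(p)$. The numbers $w_j=p_j/(r_jc_j)$ are strictly decreasing. Set $w_{\ell+1}=0$, and define a pair of grades $(U,W)$ by

$$\mathbb P(U=u,W=j)=(w_u-w_{u+1})\,r_jc_j,\qquad 0\le j\le u\le\ell.$$

Then $W\sim p$ and $\mathbb P(W=j\mid U=u)=r_jc_j/d_u^2$ for $j\le u$. The base-$q$ mutual information $\iota$ of the pair is positive, because $U=0$ has positive probability and forces $W=0$. Put $\omega=\mathbb E\log_qd_U$.

Choose joint frequencies with denominator $K$, supported on $j\le u$, that converge to this law. Let $\mathcal U\subset\{0,\dots,\ell\}^K$ be the set of sequences with the first marginal frequencies. Let $\mathbb T$ be the class with the second marginal frequencies. For $u\in\mathcal U$, let $B_u$ contain those $x\in\mathbb T$ for which $(u_k,\mathrm{gr}(x_k))_k$ has the chosen joint frequencies. Stirling's formula gives

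$$M:=|\mathbb T|=Q^{\psi(a)+o(1)},\qquad b:=|B_u|=Q^{2\omega-\mathsf C(p)+o(1)},\qquad M/b=Q^{\iota+o(1)}.$$

The graded set $B_u$ lies in the hereditary box $\{x:\mathrm{gr}(x_k)\le u_k\text{ for all }k\}$, which has size $Q^{\omega+o(1)}$.

**Random support.** Fix $0<\varepsilon<\iota/2$, and let $n=\lfloor Q^{-\varepsilon}\sqrt{M/b}\rfloor$. This number grows exponentially in $K$. Draw $u^1,\dots,u^n$ independently and uniformly from $\mathcal U$, and put $F=\bigcup_iB_{u^i}$. The union of the corresponding boxes is hereditary, and for large $K$ its size is at most

$$nQ^{\omega+o(1)}=Q^{\{\psi(a)+\mathsf C(p)\}/2-\varepsilon+o(1)}\le s/2.$$

By symmetry, each $x\in\mathbb T$ belongs to one random block with probability $b/M$. Since $nb/M\to0$, we have $\mathbb E|F|=\{1-o(1)\}nb$. Since $\psi(a)>a$, we also have $\mathbb E|F\cap\mathbb M_0|\le snb/M=o(nb)$. As $|F|\le nb$, Markov's inequality gives

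$$\mathbb P(|F\setminus\mathbb M_0|\ge nb/2)\to1.\tag{B2}$$

Let $F'$ be an independent copy of $F$. Given $F'$, the variables $|B_{u^i}\cap F'|/b$ are independent, lie in $[0,1]$ and have means at most $nb/M$. Using $e^y\le1+2y$ on $[0,1]$, we obtain

$$\mathbb E\exp(|F\cap F'|/b)\le\exp(2n^2b/M)\to1.\tag{B3}$$

**Reduction to normal observations.** For a random vector $\vartheta$ supported on $F$, set

$$f=\sum_x\vartheta_xg_x,\qquad Y_i(z)=f(z)+e_i,$$

where the $e_i$ are independent standard normals. The effects of this population equal $\vartheta$, apart from the intercept. By the law of large numbers, the population lies in $\mathcal P(s)$ with probability tending to one. Average error probabilities under this prior therefore bound the worst-case ones from below, up to $o(1)$.

Given the assignment, the observations are independent normals with means given by $f$ and variance one. Supply extra observations until every arm has $\max_zN(z)$ of them, for a total of $\bar N\le CN$. Compare the resulting mixture with the law under $\vartheta=0$. With $\vartheta'$ an independent copy of $\vartheta$, their chi-squared divergence is

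$$\mathbb E\exp(\bar N\langle\vartheta,\vartheta'\rangle)-1.\tag{B4}$$

If (B4) tends to zero, so does the total variation distance for the original data.

**Theorem 2.** Give the coordinates in $F$ independent random signs and magnitude $(\bar N\sqrt b)^{-1/2}$. Then (B4) equals $\mathbb E\{\cosh(b^{-1/2})\}^{|F\cap F'|}-1$, which tends to zero by (B3). By (B2), with probability tending to one,

$$\mathsf B\ge\frac{n\sqrt b}{2\bar N}=Q^{\psi(a)/2-\varepsilon+o(1)}/N.$$

Under $\vartheta=0$ we have $\mathsf B=0$, because $\mathbb M_0$ contains the intercept. The two error probabilities of any test therefore sum to at least $1-o(1)$. ∎

**Theorem 3.** Draw an arm $z^\star$ uniformly. Put $\beta=(\bar Nb)^{-1/2}$ and $\vartheta_x=\beta g_x(z^\star)$ for $x\in F$. For each fixed $z^\star$, (B1) gives $\bar N\langle\vartheta,\vartheta'\rangle=|F\cap F'|/b$. By (B3), the total variation distance from the law under $\vartheta=0$ tends to zero, uniformly in $z^\star$.

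Define $k(z,z^\star)=M^{-1}\sum_{x\in\mathbb T}g_x(z)g_x(z^\star)$. By (B1) and orthogonality,

$$k(z^\star,z^\star)=1,\qquad Q^{-1}\sum_{z^\star}k(z,z^\star)^2=1/M.$$

Under $\vartheta=0$, any selected arm $\widehat z$ is independent of $z^\star$, so $k(\widehat z,z^\star)>1/2$ has probability at most $4/M$. This probability therefore tends to zero under the mixture too.

Next, $\mathbb E\{f(z)\mid z^\star\}=\beta\,\mathbb E|F|\,k(z,z^\star)$. By (B1) and Cauchy–Schwarz, replacing one $u^i$ changes $f(z)$ by at most $2\beta b$. McDiarmid's inequality shows that, with probability at least $1-2Qe^{-n/200}\to1$,

$$\max_z\big|f(z)-\beta\,\mathbb E|F|\,k(z,z^\star)\big|\le\beta nb/10.$$

Thus, with probability tending to one, the regret is at least

$$f(z^\star)-f(\widehat z)\ge\beta\,\mathbb E|F|/2-\beta nb/5\ge\beta nb/4=Q^{\psi(a)/2-\varepsilon+o(1)}/\sqrt N.$$

Finally, the mean of the $e_i$ is $O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(\beta nb)$. With probability tending to one, $\overline Y_{(1)}\ge\beta nb/2$ under the mixture, while $\overline Y_{(1)}\le\beta nb/4$ under $\vartheta=0$. The two laws of the data are asymptotically indistinguishable. Under one of them, any estimator therefore errs by at least $\beta nb/8$ with probability at least $1/2-o(1)$. ∎
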